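# Binding from Bundling: Exact Computation in Monostable Phasor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phasor networks trained by lock-in equilibrium propagation (LIEP) are built from two operations of hyperdimensional computing, bundling and similarity. The third operation, binding, appears to need a new kind of energy term. We show that it does not, and we determine everything these networks can compute exactly. A map between tori is the output of a finite phasor network with a single stable state if and only if it is analytic and semialgebraic. Two hidden layers always suffice, and one does not suffice for binding. Moreover, every trigonometric polynomial in the phases is exactly the effective energy of a pairwise network. The constructions use finite real symmetric weights and complex biases, and they create no spurious minima.

## 1 Introduction

A physical network that computes by relaxation must reach the right state without help, and each of its parts pushes back on the parts that drive it. Reciprocity makes equilibrium propagation (EP) possible [2], but it also makes such networks hard to program. Connecting two modules disturbs both, and adding oscillators can add unwanted stable states [3].

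Tammali and Olin-Ammentorp [1] derived LIEP for layered networks of phase oscillators. They identify *binding*, the addition of phases $(x_1,x_2)\mapsto x_1x_2$, as the operation their networks lack, and they propose to supply it through further energy functions. They also find that deep feedforward networks change their behavior when feedback is switched on. We ask whether binding is missing at all. More generally, **which maps can these networks compute exactly, with no competing stable state?**

The closest results on physical networks are approximations. Stroev and Berloff [4] approximate phase addition with XY spins on a restricted range, using one-way couplings between blocks. Scellier and Mishra [5] prove universal approximation for resistive networks using the weak-feedback limit, which goes back to Xie and Seung [6]. Many-body phase interactions arise from pairwise ones at second order of phase reduction [7].

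Exact constructions are known in other settings. Discrete spin models have exact gadgets [8]. Planar linkages realize polynomial maps up to a finite covering [9, 10], but those theorems concern configurations that satisfy the constraints, and do not control where relaxation may become trapped.

In this work we answer the question for the model of [1], including the complex biases of its Supplementary Proof B. We first outline the construction, then state the results and their consequences for training. Supplementary Proofs A and B contain the complete arguments.

## 2 Derivation

### 2.1 Phasor Networks

Let $\mathbb T$ be the unit circle in $\mathbb C$. A phasor network of depth $L$ has a clamped input $z_0=x\in\mathbb T^n$, free layers $z_\ell\in\mathbb T^{d_\ell}$, and energy

$$E=-\sum_{\ell=1}^{L}\operatorname{Re}\langle W_\ell z_{\ell-1}+b_\ell,\;z_\ell\rangle , \tag{1}$$

with real weights $W_\ell$ and complex biases $b_\ell$. More generally, a *pairwise energy* in oscillators $\zeta_a$ has the form

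$$\sum J_{ab}\operatorname{Re}(\bar\zeta_a\zeta_b)+\sum\operatorname{Re}(\bar b_a\zeta_a)+\text{const},\qquad J_{ab}\in\mathbb R .$$

All derivatives are taken in the phases. A *rest point* is a critical point with positive semidefinite Hessian. A smooth function $F(p,z)$ is **monostable** in $z$ if, for each parameter $p$, it has exactly one rest point $z^\circ(p)$ and the Hessian there is positive definite. This point is the global minimizer, and we call $F(p,z^\circ(p))$ the *reduced energy*. For a monostable pairwise energy, gradient flow reaches $z^\circ$ from almost every initial state (Remark A.1).

A network **computes** $f$ on a set $\mathcal X$ if, for all $x\in\mathcal X$, it is monostable and $z_L^\circ(x)=f(x)$. A map is **Nash** if it is real-analytic on an open semialgebraic set and its graph is semialgebraic. Binding is Nash, and so is bundling wherever its drive is nonzero.

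### 2.2 Exact Modules

#### 2.2.1 A Gate Without Back-Action

Suppose the intended states of some oscillators satisfy linear identities $r_j=0$ with real coefficients. Then $\sum|r_j|^2$ is a pairwise energy that exerts no force on its inputs at equilibrium.

The difficulty is uniqueness. For example, the equation $u+v=q$ for two phasors generally has two mirror-image solutions. We exhibit thirteen rational functions whose linear identities are overdetermined enough to remove every unwanted minimum. The result is a monostable gate for Möbius maps of the circle.

#### 2.2.2 Binding

Such gates can be chained without error. Reflections are compositions of them, so we can multiply a phasor by the square of another. The identity

$$(t^2-4)^2\Big(\frac{2t+1}{t+2}\Big)^2=4t^4+t^2+4+12(t-t^3), \tag{2}$$

together with its version for $it$, expresses $t=x\bar y$ linearly in terms of squares. This gives binding.

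#### 2.2.3 Cancelling the Load

A circuit with energy $S$ is displaced when a further term $G$ acts on its outputs, however stiff the circuit is. We let additional gates compute the Lagrange multipliers $s_j$ needed to carry this load, and use

$$\boxed{\;E=\lambda^{-1}S+G+\sum_j\operatorname{Re}(\bar s_j r_j).\;} \tag{3}$$

The last sum cancels the load. It does not disturb the gates that compute $s_j$, because $r_j=0$ at the intended state. Multiplier functions are the idea behind Fletcher's exact penalty method [11]; here the network itself must produce them.

#### 2.2.4 Selecting a Branch

A Nash map is one branch of a system of polynomial equations. We build a polynomial energy whose only rest point is that branch, realize it by (3), and arrange the oscillators in layers.

## 3 Results

### 3.1 Exact Interactions

**Theorem 1.** *For every real trigonometric polynomial $U$ on $\mathbb T^n$ there is a pairwise energy $E(\xi,z)$ that is monostable in $z$ for every $\xi\in\mathbb T^n$ and satisfies*
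$$\min_zE(\xi,z)=U(\xi).$$

Any such term in a larger energy can therefore be replaced by pairwise hardware without moving, creating or destroying a rest point of the original oscillators. Terms can be replaced one at a time, so the cost per term does not depend on the size of the surrounding system.

Complex biases are necessary here. With real biases, Theorem 1 fails for the binding energy $-\operatorname{Re}(\bar\xi_3\xi_1\xi_2)$ (Proposition B.1).

### 3.2 The Computable Maps

**Theorem 2.** *Let $\mathcal X\subseteq\mathbb T^n$ be compact and let $f:\mathcal X\to\mathbb T^m$. The following are equivalent.*

1. *Some phasor network computes $f$ on $\mathcal X$.*
2. *Some phasor network of depth $L=3$ computes $f$ on $\mathcal X$.*
3. *$f$ extends to a Nash map on an open semialgebraic neighborhood of $\mathcal X$.*

In particular, one finite network binds two phases exactly on all of $\mathbb T^2$. Binding in dimension $d$ takes $d$ copies of it, with weights independent of $d$.

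The depth is optimal: no network with $L\le2$ computes $x_1x_2$ on $\mathbb T^2$ (Proposition B.2).

### 3.3 Transfer & Training

**Corollary 3.** *Let $f$ be a feedforward phasor network of any depth, possibly including binding and unbinding. Let $\mathcal X$ be a compact set of inputs on which none of its drives vanishes. Then a symmetric network of depth 3 computes $f$ on $\mathcal X$.*

*Let $C(z_L,y)$ be a smooth cost with targets $y$ on a torus. There is $\beta_0>0$ such that $E+\beta C$ is monostable for all $x\in\mathcal X$, all $y$ and all $|\beta|\le\beta_0$. At interior points of $\mathcal X$, with $x_j=e^{i\varphi_j}$,*

$$\frac{\partial}{\partial\varphi_j}C(f(x),y)=-\frac{d}{d\beta}\Big|_{\beta=0}\operatorname{Im}\big(\bar x_j\,(W_1^\top z_1^\circ)_j\big). \tag{4}$$

The right side of (4) is a local response of the kind that LIEP demodulates. Binding keys stored as clamped phases can thus be trained with the gradient of the feedforward program itself. A small probe cannot switch the network to another stable state, because none exists.

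## 4 Discussion

The transfer studied in [1] keeps the trained weights and adds feedback. Corollary 3 instead builds a larger network and removes the discrepancy entirely.

Two limitations remain. First, the results are existence theorems. The weights are finite but involve several nested scales, and we have not optimized their range or the number of oscillators. Small weight errors preserve monostability (Lemma A.1), but generally cause proportionally small output errors.

Second, Proposition B.1 excludes the binding *energy* when the biases are real. Whether the binding *map* can be computed exactly with real biases remains open.

## 5 Conclusion

Pairwise symmetric phasor networks with complex biases already contain binding. With a single stable state they compute precisely the Nash maps, and they reproduce every trigonometric-polynomial interaction exactly. New physical couplings may make such computations cheaper, but are not needed to express them.

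## Supplementary Proof A: Full Derivation

### A.1 Monostability

Parameters range over compact sets, and functions are smooth near these sets.

**Lemma A.1.**

(a) *If $F$ is monostable, so is every $\tilde F$ whose first and second $z$-derivatives are uniformly close enough to those of $F$. If $z^\circ(p)$ is also critical for $\tilde F$, it is the minimizer of $\tilde F$.*

(b) *If $F(p,z,w)$ is monostable in $w$, with parameters $(p,z)$, and its reduced energy is monostable in $z$, then $F$ is monostable in $(z,w)$.*

(c) *If $F(p,z)$ is monostable and $G(p,z^\circ(p),w)$ is monostable in $w$, then $F+\lambda G$ is monostable in $(z,w)$ for small $\lambda>0$.*

*Proof.* (a) Rest points form a closed set, so $z^\circ$ is continuous. By compactness there are $\delta,c>0$ such that $\nabla^2F\succeq cI$ on the open $\delta$-ball about $z^\circ(p)$, while
$$\|\nabla F\|+\max\big(0,-\lambda_{\min}(\nabla^2F)\big)\ge c$$
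outside it. A small perturbation therefore has no rest point outside the ball and has positive definite Hessian inside. It has at most one rest point, and its global minimizer is one.

(b) A rest point in $(z,w)$ is a rest point in $w$, so $w=w^\circ(p,z)$. There the reduced energy has the same $z$-gradient as $F$, and its Hessian is the Schur complement of the positive definite $w$-block. Rest points therefore correspond, and positive definiteness is preserved.

(c) By (a), $F+\lambda G$ is monostable in $z$ with parameters $(p,w)$. By the implicit function theorem its reduced energy is smooth in $(p,w,\lambda)$. It equals
$$F(p,z^\circ)+\lambda G(p,z^\circ,w)+O(\lambda^2)$$
in $C^2$. Subtract the first term, divide by $\lambda$, and apply (a) and (b). ∎

**Remark A.1.** The gradient flow of a pairwise energy is analytic, so each trajectory converges, by Łojasiewicz's theorem. Under monostability, every critical point other than $z^\circ$ has an unstable direction. Trajectories converging to such points eventually lie in one of countably many local center-stable manifolds of positive codimension, so their initial states have measure zero.

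At $z^\circ$, the diagonal Hessian entry of an oscillator with drive $D_a$ is $\operatorname{Re}(\bar z_aD_a)>0$. All drives are therefore nonzero and aligned, as hypothesis (H2) of [1] requires.

### A.2 Balanced Networks

A *form* is a real linear combination of inputs and oscillators, plus a complex constant. For forms $r$ and $s$, the function $\operatorname{Re}(\bar sr)$ is a pairwise energy.

A *balanced network* is a monostable energy $\sum_j|r_j|^2$, with each $r_j$ a form, whose minimum is zero for every input.

**Lemma A.2.** *Suppose*
$$F=\sum_j|r_j|^2+\sum_k(\operatorname{Re}r_k'+\operatorname{Im}r_k'')^2$$
*is monostable and all the forms $r_j,r_k',r_k''$ vanish at its minimizer $z^\circ$. Then some balanced network has as its state $z^\circ$ together with finitely many constants.*

*Proof.* Consider a term $(\operatorname{Re}\bar cq)^2$, where $|c|=1$ and $q$ is a smooth complex function vanishing at the minimizer. Add an oscillator $v$ and replace the term by $\eta^{-2}|v-c-\eta q|^2$.

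For small $\eta>0$ this is monostable in $v$. Its reduced energy $\eta^{-2}(|c+\eta q|-1)^2$ tends to $(\operatorname{Re}\bar cq)^2$ in $C^2$. By Lemma A.1(a,b), the new total energy is monostable. It is nonnegative and vanishes at $(z^\circ,c)$, which is therefore its minimizer.

Apply this step with $c=e^{i\pi/4}$ and $q=\sqrt2(\operatorname{Re}r_k'+i\operatorname{Im}r_k'')$. With the form $\sigma=(v-c)/\eta$, the replacement term is
$$\big(\operatorname{Re}(\sigma-\sqrt2r_k')\big)^2+\big(\operatorname{Im}(\sigma-\sqrt2r_k'')\big)^2 .$$
Apply the step again to these two terms, with $c=1$ and $c=i$. Now $q$ is a form, so the new terms are squared moduli of forms. Repeat for each $k$. ∎

### A.3 The Möbius Gate

For a small real parameter $\epsilon$ and $x\in\mathbb T$, set
$$X_a=\frac{x+\epsilon a}{1+\epsilon\bar ax},\qquad V_b=\frac1{X_b}=\overline{X_b}.$$
We use five *basic functions*: $X_a$ for $a\in\{0,1\}$ and $V_b$ for $b\in\{i,-i,1+i\}$. We also use eight *products*:
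$$w_{ab}=X_aV_b,\qquad w_+=X_0X_1V_iV_{-i},\qquad w_-=X_0X_1V_{-i}V_{1+i}.$$
All thirteen functions have modulus one on $\mathbb T$, and $X_0=x$.

For small $\epsilon\ne0$, each basic function has one simple pole on the Riemann sphere, and these poles are distinct. Each product is therefore a constant plus a linear combination of its factors. The coefficient of a factor is the product of the other factors, evaluated at its pole.

At the pole of $V_b$,
$$X_a=\frac{\epsilon(a-b)}{1-\epsilon^2ab},\qquad V_{b'}=\frac{1-\epsilon^2b\bar b'}{\epsilon(b'-b)}.$$
At the pole of $X_a$,
$$V_b=\frac{\epsilon(\bar b-a)}{1-\epsilon^2ab},\qquad X_{a'}=\frac1{\epsilon(a'-a)}.$$
Each product equals 1 at $\epsilon=0$. Hence

$$w=1+\epsilon\Big(\gamma_w+\sum_{f\text{ basic}}\alpha_{wf}f\Big), \tag{A.1}$$

with $\gamma_w$ and $\alpha_{wf}$ analytic in $\epsilon$ near 0.

For $P\in\mathbb C^5$, put $\Lambda_w(P)=\sum_f\alpha_{wf}(0)P_f$. Write $p_a=P_{X_a}$ and $q_b=P_{V_b}$. The values above give

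$$\begin{aligned}
\Lambda_{ab}&=(\bar b-a)p_a+(a-b)q_b,\\
\Lambda_+&=p_0-2p_1+\tfrac{1-i}2q_i+\tfrac{1+i}2q_{-i},\\
\Lambda_-&=(1+i)(p_0-p_1)+\tfrac{1+3i}5(q_{-i}-q_{1+i}).
\end{aligned}$$

**Lemma A.3.**

(i) *If all $\Lambda_w(P)$ vanish, then $P=0$.*

(ii) *If $p_0=0$ and all $\operatorname{Re}\Lambda_w(P)$ vanish, then $P=0$.*

*Proof.* (i) The equations $\Lambda_{a,\pm i}=0$ give $q_{\pm i}=-p_0$ and $q_{\pm i}=\pm ip_1$. Thus $p_0=p_1=0$, and $\Lambda_{0b}=0$ gives $q_b=0$.

(ii) Write $p_1=\alpha+i\beta$ with $\alpha,\beta$ real. The equations $\operatorname{Re}\Lambda_{ab}=0$ say that $\operatorname{Re}(bq_b)=0$ and $\operatorname{Re}q_b=\operatorname{Re}((1-\bar b)p_1)$. Therefore
$$q_i=\alpha-\beta,\qquad q_{-i}=\alpha+\beta,\qquad q_{1+i}=-(1+i)\beta .$$
Substitution gives $\operatorname{Re}\Lambda_+=-\alpha$ and $\operatorname{Re}\Lambda_-=-\frac45(\alpha-\beta)$. Hence $\alpha=\beta=0$. ∎

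**Proposition A.4.** *For every small $\epsilon>0$ there is a balanced network with one input $x$ whose states are rational functions of $x$. Together with the input, they include $\omega f$ for each of the thirteen functions $f$ and each cube root of unity $\omega$.*

*Proof.* **The forms.** Take oscillators $z_{f,\omega}$ with intended states $\omega f(x)$, where $z_{X_0,1}$ is the input. Let $\mu\in\mathbb T^{14}$ collect the free oscillators belonging to basic functions. Write the other 24 as $z_{w,\omega}=\omega e^{i\theta_{w,\omega}}$.

For $\alpha\in\mathbb C$, the form
$$\alpha*z_f=\tfrac23\sum_{\nu^3=1}\operatorname{Re}(\alpha\bar\nu)\,z_{f,\nu}$$
equals $\alpha f$ at the intended state. For basic $f$ and products $w$, define
$$r_f=\sum_\omega z_{f,\omega},\qquad g_{w,\omega}=\omega\gamma_w+\sum_f(\omega\alpha_{wf})*z_f,\qquad r_{w,\omega}=\frac{z_{w,\omega}-\omega}{\epsilon}-g_{w,\omega}.$$
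By (A.1), all $r_f$ and $r_{w,\omega}$ vanish at the intended state.

**An injective linear map.** At $\epsilon=0$, consider the real-affine map
$$\mathcal A_x(\mu)=\big((-\operatorname{Re}\bar\omega g_{w,\omega}),\,(r_f)\big),\qquad\mu\in\mathbb C^{14}.$$
Its linear part does not depend on $x$. It vanishes at the limit $\mu^0(x)$ of the intended state, because at the intended state
$$\operatorname{Re}\bar\omega g_{w,\omega}=\frac{\operatorname{Re}(w-1)}\epsilon=-\frac{|w-1|^2}{2\epsilon}\longrightarrow0 .$$

We claim that the linear part is injective. A vector in its kernel has zero sum over each triple, so it can be written $\delta z_{f,\nu}=\nu P_f+\overline{\nu N_f}$. Then $\alpha*\delta z_f=\alpha P_f+\overline{\alpha N_f}$, and the remaining equations read
$$\operatorname{Re}\Lambda_w(P)+\operatorname{Re}\big(\omega^2\Lambda_w(N)\big)=0\qquad\text{for all }w,\omega .$$
The three values of $\omega$ give $\operatorname{Re}\Lambda_w(P)=0$ and $\Lambda_w(N)=0$. By Lemma A.3(i), $N=0$. The input is clamped, so $p_0=0$, and Lemma A.3(ii) gives $P=0$.

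There is thus a fixed real-linear map $M$ with $M\mathcal A_x(\mu)=\mu-\mu^0(x)$. For $K>0$, define
$$F_\epsilon=\sum_{w,\omega}|r_{w,\omega}|^2+K\,\big\|M\big((\operatorname{Re}\bar\omega r_{w,\omega}),(r_f)\big)\big\|^2 .$$

**Eliminating $\theta$.** The function $\epsilon^2F_\epsilon$ extends smoothly to $\epsilon=0$. There it equals
$$\phi(u)=2\sum_ku_k+K\|M(u,0)\|^2,\qquad u_k=1-\cos\theta_k .$$
Suppose $u\neq0$. Convexity gives $\sum_k u_k\partial_k\phi\ge\phi(u)>0$, so some $k$ has $u_k>0$ and $\partial_k\phi>0$. At a critical point in $\theta$ this forces $\theta_k=\pi$, where the second $\theta_k$-derivative is $-\partial_k\phi<0$. The only rest point is therefore $\theta=0$, and its Hessian is $2I$.

By Lemma A.1(a) and the implicit function theorem, $F_\epsilon$ is monostable in $\theta$ for small $\epsilon\neq0$. Its minimizer is $\theta=\epsilon s(x,\mu,\epsilon)$, with $s$ smooth through $\epsilon=0$.

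**The reduced energy.** After the substitution $\theta=\epsilon s$, the function $F_\epsilon$ itself extends smoothly to $\epsilon=0$. Its value there is
$$\sum_{w,\omega}|i\omega s_{w,\omega}-g_{w,\omega}|^2+K\|M\mathcal A_x(\mu)\|^2 .$$
Stationarity in $s$ passes to the limit and gives $s_{w,\omega}=\operatorname{Im}\bar\omega g_{w,\omega}$. The reduced energy therefore converges in $C^2$ to
$$\sum_{w,\omega}(\operatorname{Re}\bar\omega g_{w,\omega})^2\Big|_{\epsilon=0}+K\|\mu-\mu^0(x)\|^2 .$$

The first sum does not depend on $K$, and $\|\mu-\mu^0(x)\|^2$ is monostable. Choose $K$ large, and then $\epsilon$ small. Lemma A.1(a,b) shows that $F_\epsilon$ is monostable. It is nonnegative and vanishes at the intended state, so that state is its minimizer.

Finally, each real coordinate of the vector inside the norm in $F_\epsilon$ equals $\operatorname{Re}r'+\operatorname{Im}r''$, where $r'$ and $r''$ are real combinations of the $r_f$ and $r_{w,\omega}$. Lemma A.2 completes the proof. ∎

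### A.4 Circuits and Binding

A *circuit* on inputs $\xi\in\mathbb T^n$ is built by successively adding gates of two kinds.

- A **linear gate** adds an oscillator $z$ with energy $|z-r|^2$. Here $r$ is a form in the existing variables whose equilibrium value has modulus one for all $\xi$. Constants are a special case.
- A **Möbius gate** uses existing variables $x,y,y'$, where $y'=iy$ at equilibrium. It adds the network of Proposition A.4 with input $x$, replacing the constant $c$ of each form by $(\operatorname{Re}c)y+(\operatorname{Im}c)y'$.

When $y'=iy$, a Möbius gate is the original network in a frame rotated by $y$. Its states are $y\,g_a(x\bar y)$, where the $g_a$ are the rational functions of Proposition A.4.

Give each new gate a small enough positive weight. By Lemma A.1(c), the total energy stays monostable. It vanishes at the intended state, so every circuit is a balanced network.

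Call a function $\mathbb T^n\to\mathbb T$ *available* if it is an input or the state of an oscillator in some circuit. Circuits can be placed side by side, so finitely many available functions can be produced together. Let $\mathcal R$ be the complex linear span of the available functions.

**Lemma A.5.**

(i) *Every element of $\mathcal R$ is the equilibrium value of a form in some circuit. If it has modulus one, it is available.*

(ii) *Products and conjugates of available functions are available.*

(iii) *If $t$ is available and $h$ is a rational function with no pole on $\mathbb T$, then $h(t)\in\mathcal R$.*

*Proof.* (i) A Möbius gate with $y=1$ produces $e^{2\pi i/3}f$ from $f$. Every complex multiple of $f$ is a real combination of these two functions. This proves the first claim, and a linear gate gives the second. In particular, $iy$ is available whenever $y$ is.

(ii) Consider the maps $g:\mathbb T\to\mathbb T$ such that $y\,g(x\bar y)$ is available whenever $x$ and $y$ are. This class is closed under composition. It contains the rotations, and it contains $X_1$ and $\overline{X_i}$ for all small $\epsilon>0$.

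Composing maps $X_1$ gives $(t+s)/(1+st)$ for every $0<s<1$. The class therefore contains all automorphisms of the disc. It also contains conjugation, which is $\overline{X_i}\circ X_i^{-1}$. Thus $y^2\bar x$ is available. Taking $y=1$ shows that $\bar x$ is available, and hence so is $y^2x$.

Put $t=x\bar y$. Repeated multiplication by squares shows that $t^{2k}$ and
$$t^{2k}g(t)^2=t^{2k}\,\bar y^2\,\big(y\,g(t)\big)^2$$
are available for every $k\ge0$ and every disc automorphism $g$. Identity (2) gives $t-t^3\in\mathcal R$. The same identity with $it$ in place of $t$ gives $t+t^3\in\mathcal R$. By (i), $t=x\bar y$ is available. Replacing $y$ by $\bar y$ gives $xy$.

(iii) By (ii), $\mathcal R$ is an algebra. For $|a|\ne1$, the function $1/(t-a)$ is an affine function of a disc automorphism or of the conjugate of one, so it lies in $\mathcal R$. Partial fractions finish the proof. ∎

### A.5 Load Cancellation: Proof of Theorem 1

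By Lemma A.5, $U\in\mathcal R$. Choose a circuit, with forms $r_j$ and state $z^\circ(\xi)$, in which $U$ is the equilibrium value of a form. Let $G$ be the real part of that form.

We seek $s_j\in\mathcal R$ such that, for every oscillator $z_a=e^{i\theta_a}$,

$$\partial_{\theta_a}G+\sum_j\operatorname{Re}\big(\bar s_j\,\partial_{\theta_a}r_j\big)=0\quad\text{at }z^\circ(\xi). \tag{A.2}$$

The oscillators of a gate occur only in its own forms and in those of later gates. We can therefore solve (A.2) from the last gate to the first.

Fix a gate. For each of its oscillators, let $\tau_a$ be the contribution to (A.2) from $G$ and from later gates. By induction, $\tau_a$ is a real-valued element of $\mathcal R$. Let $A_{ja}\in\mathbb R$ be the coefficient of $z_a$ in the gate's form $r_j$, and put
$$H_{ab}=\sum_jA_{ja}A_{jb}\operatorname{Re}(\bar z_a^\circ z_b^\circ).$$
This is half the Hessian of the gate's energy in its own oscillators, so it is positive definite.

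For a linear gate, $H=1$. For a Möbius gate, $\bar z_a^\circ z_b^\circ=g_b(t)/g_a(t)$ with $t=x\bar y$. The entries of $H^{-1}$ are then rational functions of $t$ with no pole on $\mathbb T$, and they lie in $\mathcal R$ by Lemma A.5. Set
$$\nu=-H^{-1}\tau,\qquad s_j=i\sum_bA_{jb}z_b^\circ\nu_b\in\mathcal R .$$
The gate's own contribution to (A.2) is $(H\nu)_a=-\tau_a$, as required.

Now extend the circuit until each $s_j$ is the equilibrium value of a form, which we also denote $s_j$. Let $S$ be the energy of the extended circuit. Define $E$ by (3), summing only over the forms $r_j$ of the original circuit. This is a pairwise energy.

The state of the extended circuit is a critical point of $E$. Indeed, $\nabla S=0$ there, every derivative falling on $s_j$ is multiplied by $r_j=0$, and the remaining terms cancel by (A.2).

Since $\lambda E\to S$ in $C^2$, Lemma A.1(a) shows that for small $\lambda>0$ the energy $E$ is monostable with the same minimizer. Its value there is $G=U(\xi)$. ∎

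### A.6 A Polynomial Landscape for a Nash Map

We use the Artin–Mazur theorem [12, Theorem 8.4.4] in the following form. *If $h$ is a Nash map on a connected Nash manifold $\Omega$, there are a nonsingular real algebraic set $V\subset\mathbb R^q$, a Nash diffeomorphism $\sigma$ from $\Omega$ onto an open subset of $V$, and a polynomial map $g$ with $g\circ\sigma=h$.* Taking a disjoint union of the sets $V$ extends this to finitely many components.

**Proposition A.6.** *Let $f:\Omega\to\mathbb T^m$ be Nash, where $\Omega\subseteq\mathbb T^n$ is open, and let $\mathcal X\subset\Omega$ be compact. There is a real trigonometric polynomial $U(x,\cdot)$, monostable for $x\in\mathcal X$, whose minimizer has $f(x)$ as its first $m$ coordinates.*

*Proof.* **Equations.** Apply the theorem to $h(x)=(x,f(x))$. For $y\in\mathbb T^m$ and $t\in\mathbb R^q$, take generators of the ideal of $V$ together with the equations $(x,y)=g(t)$.

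Along the solution $(f(x),\sigma(x))$, their Jacobian in $(y,t)$ is injective. Indeed, a kernel vector has $\delta t$ tangent to $V$, and the $x$-component of $g$ inverts $\sigma$. This gives $\delta t=0$, and then $\delta y=0$.

Substitute $t_i=\sin\theta_i/(1+\cos\theta_i)$ and clear denominators, which do not vanish on this solution. We obtain real trigonometric polynomials $P_j(x,v)$, with $v\in\mathbb T^k$. They vanish on the graph $\Gamma$ of a smooth map $v^\circ(x)$ whose first coordinates are $f(x)$. Their Jacobian in $v$ is injective on $\Gamma$.

Let $Z\subset\Omega\times\mathbb T^k$ be their common zero set. By the implicit function theorem, $\Gamma$ is open in $Z$. Thus $\Gamma$ and $Z\setminus\Gamma$ are disjoint closed sets. Choose a smooth real function $\vartheta(x,v)$ equal to $0$ near $\Gamma$ and to $\pi$ near $Z\setminus\Gamma$.

**A smooth landscape.** Add an oscillator $w=e^{i\varphi}$, and append the real and imaginary parts of $w-1$ to the list $P$. Regard $\Gamma$ and $Z$ as lying in $\{w=1\}$. Let $\nabla$ denote the gradient in $(v,w)$, and let $J$ be the corresponding Jacobian of $P$. It is still injective on $\Gamma$.

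For a constant $R>4k$, set
$$T=-\big(1+\cos(\varphi-\vartheta)\big)\big(R-\|v-v^\circ(x)\|^2\big).$$
The second factor is positive. Eliminating $w$ by Lemma A.1(b) shows that $T$ is monostable, with its minimizer on $\Gamma$.

**Approximation that keeps $\Gamma$ critical.** Put $\Delta=\det(J^\top J)$, which is positive on $\Gamma$. For smooth $b$, define
$$\mathcal D[b]=\Delta^2b-P^\top J\operatorname{adj}(J^\top J)\,(\Delta\nabla b+2b\nabla\Delta).$$
This operator preserves trigonometric polynomials. On $\Gamma$ we have $P=0$, and $J^\top J\operatorname{adj}(J^\top J)=\Delta I$. Hence $\nabla\mathcal D[b]=0$ on $\Gamma$ for every $b$.

Choose $b$ equal to $-2R/\Delta^2$ near $\Gamma$ and to $0$ near $Z\setminus\Gamma$. Then $T-\mathcal D[b]$ is locally a smooth combination of the products $P_iP_j$. There are three cases.

- Near $\Gamma$ it equals $T+2R$, which vanishes to second order on $\Gamma$. Apply Taylor's formula in local coordinates given by $x$ and $k+1$ of the $P_j$.
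- Near $Z\setminus\Gamma$ it equals $T$, a smooth multiple of $1-\cos\varphi=\frac12|w-1|^2$.
- Away from $Z$, divide by $\sum P_j^2>0$.

A partition of unity now gives
$$T=\mathcal D[b]+\sum_{i,j}a_{ij}P_iP_j$$
with smooth $a_{ij}$. Replace $b$ and the $a_{ij}$ by trigonometric polynomials that are $C^3$-close to them near $\mathcal X\times\mathbb T^{k+1}$. The resulting trigonometric polynomial $U$ is $C^2$-close to $T$ there, and $\nabla U=0$ on $\Gamma$. Lemma A.1(a) applies. ∎

### A.7 Layering: Proof of Theorem 2

**(3) implies (2).** Take $U$ from Proposition A.6 and apply the construction of Section A.5 with $\xi=(x,v,w)$. Clamp only $x$. By Lemma A.1(b), the resulting energy $E$ is monostable for $x\in\mathcal X$, and $m$ of its oscillators have state $f(x)$. Place all its free oscillators in layer 2.

Expand the first factor in each product $\operatorname{Re}(\bar s_jr_j)$ and $|r_j|^2=\operatorname{Re}(\bar r_jr_j)$ in (3). Apart from biases and terms depending only on $x$, the energy becomes a sum of terms $\operatorname{Re}(\bar\zeta r)$. Here $\zeta$ is a single input or oscillator, and $r$ is a form that vanishes at the minimizer.

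Replace each such term by a new oscillator $h$ in layer 1, with energy
$$-\eta^{-1}\operatorname{Re}\big(\bar h(\zeta-\eta r)\big).$$
This oscillator has real couplings to layers 0 and 2 and a complex bias, as (1) requires. For small $\eta>0$ its drive never vanishes, so it is monostable. Its reduced energy is
$$-\eta^{-1}|1-\eta\bar\zeta r|=-\eta^{-1}+\operatorname{Re}(\bar\zeta r)+\eta^{-1}\psi(\eta\bar\zeta r),\qquad\psi(a)=1-\operatorname{Re}a-|1-a| .$$

The function $\psi$ is smooth near 0 and vanishes there to second order. The last term is therefore $O(\eta)$ in $C^2$, and its gradient vanishes wherever $r=0$. By Lemma A.1(a,b), the new network is monostable, and the state of layer 2 is unchanged.

Finally, let layer 3 consist of $m$ oscillators, each coupled with weight 1 to one of the oscillators holding $f(x)$. Each copies its neighbor and has constant reduced energy. Lemma A.1(b) applies once more.

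**(2) implies (1).** This is immediate.

**(1) implies (3).** The set of inputs at which the network is monostable contains $\mathcal X$, and it is open by Lemma A.1(a). This set and the graph of $z^\circ$ over it are defined by first-order polynomial conditions. They are semialgebraic by the Tarski–Seidenberg theorem. The analytic implicit function theorem shows that $z^\circ$ is analytic. ∎

### A.8 Proof of Corollary 3

The inputs at which no feedforward drive vanishes form an open semialgebraic set. On it $f$ is a composition of Nash maps, so Theorem 2 applies. Lemma A.1(a) supplies $\beta_0$.

Let $\mathcal F(x,\beta)$ be the reduced energy of $E+\beta C$. It is smooth, and stationarity gives
$$\partial_\beta\mathcal F|_{\beta=0}=C(f(x),y),\qquad\partial_{\varphi_j}\mathcal F=-\operatorname{Im}\big(\bar x_j(W_1^\top z_1^\circ)_j\big).$$
Equality of mixed derivatives, as in [2], gives (4). ∎

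## Supplementary Proof B: Limits on Biases and Depth

### B.1 Real Biases

**Proposition B.1.** *No monostable pairwise energy with real biases has reduced energy $-\operatorname{Re}(\bar\xi_3\xi_1\xi_2)$ on $\mathbb T^3$.*

*Proof.* We first show that if such an energy has a *constant* reduced energy $E_0$, then each $z_a^\circ$ is identically $\pm1$ or $\pm\xi_j$.

Treat the biases as couplings to an extra input $\xi_0=1$, and put $\zeta=(\xi_0,\xi,z)$. The energy is invariant under conjugation and under a common rotation of $\zeta$. When all inputs equal 1, uniqueness forces $z^\circ$ to be real. After changing the signs of some oscillators, we may assume that it equals $\mathbf 1$.

On the torus we can then write $E=E_0+\zeta^HQ\zeta$, with $Q$ real symmetric and $Q\mathbf 1=0$. The Hessian at $\mathbf 1$, in all phases, is $2Q$. Since $E\ge E_0$ everywhere, $Q\succeq0$. Every minimizer therefore satisfies $Q\zeta=0$.

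The $z$-block of $Q$ is positive definite, so $z^\circ$ is a real linear function of $(1,\xi)$. A linear combination of $1,\xi_1,\dots,\xi_n$ with constant modulus has at most one nonzero coefficient. This proves the claim.

Now suppose that $E$ has the stated reduced energy. Add a second copy with $\xi_3$ replaced by $-\xi_3$. The sum is monostable and has reduced energy zero, so the claim applies. Substituting $z_a^\circ\in\{\pm1,\pm\xi_j\}$ into $E$ shows that its reduced energy is pairwise in $\xi$, a contradiction. ∎

### B.2 One Hidden Layer

**Proposition B.2.** *No phasor network of depth $L\le2$ computes $y=x_1x_2$ on $\mathbb T^2$.*

*Proof.* For $L=1$, stationarity reads $\operatorname{Im}(\bar x_1\bar x_2(Wx+b))=0$. This forces $W=0$ and $b=0$, which contradicts monostability.

Let $L=2$. Let $b$ be the output bias, and consider the hidden oscillators with nonzero output weights $v_j$. Their equilibrium drives
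$$D_j=b_j+p_jx_1+q_jx_2+v_jx_1x_2$$
never vanish, by Remark A.1. Put $s=\bar x_1$ and $t=\bar x_2$, and write
$$m_j=\bar yD_j/v_j=1+\alpha_js+\beta_jt+\gamma_jst .$$
Stationarity of the output reads

$$\operatorname{Im}(bst)+\sum_j|v_j|\,\frac{\operatorname{Im}m_j}{|m_j|}=0 . \tag{B.1}$$

For a Laurent polynomial $m$, let $m^*$ be the Laurent polynomial equal to $\bar m$ on $\mathbb T^2$. We claim that $N_j=m_jm_j^*$ is squarefree.

Since $m_j$ has degree at most one in each variable, its irreducible factors are simple and involve disjoint sets of variables. A factor $p$ common to $m_j$ and $m_j^*$ must therefore be an associate of $p^*$. Suppose that $p$ involves $s$; the other case is symmetric. For generic $t\in\mathbb T$ it has a single root $s_0\neq0$, and this root satisfies $s_0=1/\bar s_0$. Then $m_j$ vanishes on $\mathbb T^2$, which is impossible. This proves the claim.

Consequently, if two of the $N_j$ agree modulo squares in $\mathbb C(s,t)$, they differ by a monomial factor. Both are positive on $\mathbb T^2$, so that factor is a positive constant. Likewise, $N_j$ is a square only if $m_j=1$.

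Square roots of elements in distinct square classes are linearly independent over $\mathbb C(s,t)$. Equation (B.1) therefore splits by class. Each nontrivial class gives $\sum c_j\operatorname{Im}m_j=0$ with all $c_j>0$. Comparing Fourier coefficients,
$$\sum c_j\alpha_j=\sum c_j\beta_j=\sum c_j\gamma_j=0 .$$

The coefficient of $st$ in $N_j$ is $\gamma_j$. Within a class the $\gamma_j$ are thus positive multiples of one number, so they all vanish. The coefficients of $s$ and $t$ in $N_j$ are then $\alpha_j$ and $\beta_j$, and these vanish for the same reason. There is therefore no nontrivial class.

It follows that every $m_j=1$, and then $b=0$ by (B.1). The output and its neighbors have no biases and no couplings to the inputs. They can be rotated together at no cost in energy, which contradicts monostability. ∎
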